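# The Exact Logarithmic Loss of Certainty Equivalent Control at Regular Capacities, and a Heuristic That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Balseiro, Besbes and Pizarro proved that, under a local smoothness condition, the fluid certainty equivalent heuristic (CE) loses $O(\log T)$ in dynamic resource constrained reward collection (DRC²). We compare CE directly with the optimal policy. Under a more restrictive, second-order regularity condition on the capacities, we find the exact coefficient of $\log T$ in the optimal value and, when the fluid solution is unique, in the loss of CE. The latter coefficient can be positive on an open set of capacities, because CE spreads high-variance actions evenly over time.

We then give a heuristic that takes such actions early. At every regular capacity its loss is $o(\log T)$, and it is bounded under additional explicit conditions. For instances that mix finitely many finite-menu contexts with bounded-density or strongly concave ones, almost every capacity is regular. If actions are finite or consumption is integral, the loss is bounded at almost every capacity where tied actions are separated by their risk. This needs neither continuous densities nor differentiable revenues.

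**Keywords:** resource allocation, certainty equivalent, re-solving, bounded loss, network revenue management, dynamic pricing.

## 1 Introduction

Pricing, bidding, assortment and fulfillment decisions all trade immediate reward against the future value of scarce resources. Balseiro, Besbes and Pizarro [2024], henceforth BBP, placed these problems in one class, DRC². Their Theorem 1 bounds the loss of CE over $T$ periods by
$$J^*-J^{\rm CE}\le \bar y_2^2K\log T+O(1),$$
where $\bar y_2$ bounds consumption and $K$ bounds the local curvature of the fluid value. The proof replaces the optimal value $J^*$ by its fluid upper bound, so it cannot tell whether the logarithm is due to the heuristic or to the benchmark. In a smooth pricing model, Wang and Wang [2022] showed that it is due to the benchmark, and that CE has bounded loss. BBP asked whether such comparisons extend to DRC².

**The exact loss of CE.** In DRC², consumption is revealed after the action is chosen. Two actions can therefore be equally good at the fluid prices and still consume with different variances. We measure variance in the metric given by the curvature of the fluid value, and call the result *risk*. At a regular capacity (Assumption 2) with a unique fluid solution, we prove
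$$J^*-J^{\rm CE}=(\gamma^{\rm CE}-\gamma^*)\log T+o(\log T).$$
Here $\gamma^{\rm CE}$ is the risk of the fluid solution, and $\gamma^*$ is the least risk among controls that are optimal at the fluid prices. The minimizing control need not satisfy the fluid constraints. In a two-resource choice model, the loss equals $\rho_2\log T+O(1)$ throughout an open set of per-period capacities $\rho$. Thus the order of BBP's bound cannot be improved for CE.

**Removing the logarithm.** A unit of risk taken with $n$ periods left costs about $1/n$. All the risk taken during an initial fraction of the horizon therefore costs only a constant. Our *risk-scheduling* heuristic (RS) moves the risky actions there and corrects prices by linear feedback, without re-solving. At every regular capacity it loses $o(\log T)$. Under either a Dini condition or Assumption 3, it loses $O(1)$.

**Conditions on the primitives.** Our regularity condition asks for a second-order expansion where BBP ask only for a quadratic lower envelope. In §4 we show that it holds at almost every capacity in a broad class of instances. With finite actions or integral consumption, Assumption 3 then reduces to a finite check on the tied actions. We discuss earlier work alongside the applications in §5.

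## 2 Model

There are $L$ resources with initial inventory $T\rho$, where $\rho\in\mathbb R^L_{++}$ is fixed. We index periods by the number $n=T,\dots,1$ that remain. In each period the decision maker sees a context $\theta$ and chooses an action $a$. An independent shock $\epsilon$ then determines the reward $r(\theta,a,\epsilon)$ and the consumption $y(\theta,a,\epsilon)$. Contexts and shocks are i.i.d. with known laws. A null action earns and consumes nothing.

Total consumption must be at most $T\rho$ almost surely. We write $J^\pi$ for the expected reward of a feasible non-anticipating policy, and $J^*=\sup_\pi J^\pi$. Let $\bar r,\bar y$ denote means over $\epsilon$, and let
$$d_\theta(a,a')^2=\mathbb E_\epsilon\|y(\theta,a,\epsilon)-y(\theta,a',\epsilon)\|^2 .$$

**Assumption 1.** The functions $r$ and $y$ are bounded, and $y\ge0$. The action sets, which may depend on $\theta$, are compact metric spaces. As functions of the action, $\bar r$ is continuous and $y$ is continuous in mean square. All data and selections are measurable.

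A *control* $\phi$ maps contexts to distributions over actions. Write $r(\phi)$ and $y(\phi)$ for its mean reward and consumption, and let $z(\phi)=y(\phi)-\rho$. For prices $\nu$, let $\mathcal A_\theta(\nu)$ be the set of maximizers of $\bar r(\theta,a)-\nu^\top\bar y(\theta,a)$, and let $g(\nu)$ be the expected maximum. For $x>0$, the null action gives Slater's condition, so the fluid value satisfies
$$\bar J(x)=\max\{r(\phi):y(\phi)\le x\}=\min_{\nu\ge0}\{g(\nu)+\nu^\top x\}.$$
As in BBP, we assume the maximum is attained. With inventory $I_n$, CE draws an action from a solution at $x=I_n/n$. It takes the null action if the drawn action might exceed the inventory.

Fix an optimal dual solution $\mu$ at $\rho$, and call resource $l$ *priced* if $\mu_l>0$. Let $\Delta_\nu(\phi)=g(\nu)-r(\phi)+\nu^\top y(\phi)\ge0$ and $\Delta=\Delta_\mu$. Call $\phi$ *$\nu$-optimal* if $\Delta_\nu(\phi)=0$. Every control satisfies
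$$r(\phi)=\bar J(\rho)+\mu^\top z(\phi)-\Delta(\phi).\tag{1}$$
Throughout, $c$ and $C$ denote positive constants that may depend on the instance and on $\rho$, but not on $T$.

## 3 Performance Analysis against the Optimal Policy

### 3.1 Regular capacities and risk

The capacity changes that can be absorbed at prices $\mu$ form the convex set
$$Z=\{z(\phi)+s:\ \Delta(\phi)=0,\ s\ge0,\ \mu^\top s=0\}.$$
Let $W=\operatorname{span}Z$ and $V=W^\perp$, and let $P$ be the orthogonal projection onto $V$. Vectors in $V$ vanish on unpriced resources. On $V$, define the convex function
$$\psi(u)=g(\mu+u)-g(\mu)+u^\top\rho=\max_\phi\{-\Delta(\phi)-u^\top z(\phi)\}\ge0.\tag{2}$$
If $\phi$ is $(\mu+u)$-optimal, it attains this maximum and $-Pz(\phi)\in\partial\psi(u)$.

**Assumption 2 (regularity of $\rho$).**

1. $Z$ contains a neighborhood of $0$ in $W$.
2. There are a symmetric positive definite operator $A$ on $V$ and a nondecreasing function $\omega$, with $\omega(0+)=0$, such that $\|p-Au\|\le\omega(\|u\|)\|u\|$ whenever $\|u\|\le1$ and $p\in\partial\psi(u)$.
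3. For all small $u\in V$ and all controls $\phi$,
$$\mathbb E_\theta\max_{a\in\mathcal A_\theta(\mu)}d_\theta\big(a,\mathcal A_\theta(\mu+u)\big)^2\le C\|u\|,\qquad \mathbb E_\phi\, d_\theta\big(a,\mathcal A_\theta(\mu)\big)^2\le C\Delta(\phi)^{1/2}.$$

This splitting of price space follows the ideas of Lemaréchal, Oustry and Sagastizábal [2000] and Lewis [2002]. We allow $V=\{0\}$.

Let $H=A^{-1}P$. Lemma A-3 shows that $-H$ is the Hessian of $\bar J$ at $\rho$. Define
$$S(\theta,a)=\mathbb E_\epsilon\big[P(y-\rho)(y-\rho)^\top P\big],\qquad v(\theta,a)=\tfrac12\operatorname{tr}\big(HS(\theta,a)\big).$$
We call $v$ the *risk*, and write $S(\phi)$ and $v(\phi)$ for averages under $\phi$.

Let $a^\circ_\theta$ minimize the risk over $\mathcal A_\theta(\mu)$, and let $\phi^\circ$ be the corresponding control. Put
$$z^\circ=z(\phi^\circ),\qquad\Sigma^*=S(\phi^\circ),\qquad\gamma^*=v(\phi^\circ).$$
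Let $\mathcal S$ be the set of $\mu$-optimal controls with $z_l(\phi)=0$ for every priced $l$. Put $\gamma^-=\inf_{\mathcal S}v$ and $\gamma^+=\sup_{\mathcal S}v$.

### 3.2 The risk-scheduling heuristic

The heuristic has three ingredients.

*Balancing controls.* Take a simplex in $Z$ that contains a ball in $W$ of radius $\delta\le\min_l\rho_l/2$ around $0$. For each $w$ in this ball, mixing the vertices gives a $\mu$-optimal control $\phi^w$ and a vector $s^w\ge0$ with $\mu^\top s^w=0$ and $z(\phi^w)+s^w=w$.

*A schedule.* Fix $\kappa\in(0,1/2]$ with $\kappa\|z^\circ\|\le\delta/4$. Let $\lambda_n=1$ for $n>\kappa T$, and $\lambda_n=n^{-1/10}$ otherwise. Let $\Lambda_n=\sum_{m\le n}\lambda_m$.

*Feedback gains.* For $k\ge0$, let $B_k$ be the symmetric operator that attains
$$\beta_k^2=4^k\min_B\ \operatorname*{avg}_{u\in V,\ \|u\|\le2^{-k}}\|\nabla\psi(u)-Bu\|^2 .$$
For $4^k\le n<4^{k+1}$, set $A_n=B_k$ if $B_k\succeq A/2$, and $A_n=A$ otherwise. Let $K_n=(A_1+\dots+A_n)^{-1}$ and $h_n=n^{-2/5}$.

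**Algorithm 1 (RS).** Fix a sufficiently large constant $n_0$ and set $Q_T=0$. For $n=T,T-1,\dots$:

1. Compute
$$u_n=K_nPQ_n,\qquad w_n=-\frac{(I-P)Q_n+(n-\Lambda_n)z^\circ}{\Lambda_n}.$$
2. If $n\le n_0$, $\|u_n\|>h_n$ or $\|w_n\|>\delta$, take the null action from now on.
3. Otherwise observe $\theta$. Draw a tentative action from $(1-\lambda_n)\phi^\circ+\lambda_n\phi^{w_n}$, and play the $d_\theta$-nearest action in $\mathcal A_\theta(\mu+u_n)$.
4. Observe the consumption $y_n$ and set $Q_{n-1}=Q_n+y_n-\rho+\lambda_ns^{w_n}$.

### 3.3 Bounds on the reward loss

Our error term is
$$R_T=1+\sum_{n\le T}\frac{\omega(n^{-1/3})}{n}=o(\log T).$$
It is bounded under the Dini condition $\int_0^1\omega(s)\,ds/s<\infty$. The next assumption gives bounded loss with no rate on $\omega$.

**Assumption 3.**

1. $\sum_k\beta_k^2<\infty$.
2. $\Sigma^*$ is positive definite on $V$.
3. *(Separation.)* There is $b>0$ such that, for almost every $\theta$ and every $a\in\mathcal A_\theta(\mu)$, either $S(\theta,a)=S(\theta,a_\theta^\circ)$ or $v(\theta,a)\ge v(\theta,a_\theta^\circ)+b$.

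**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $T$.*

**(a)** $\big|T\bar J(\rho)-J^*-\gamma^*\log T\big|\le CR_T$.

**(b)** *However CE selects among fluid solutions,*
$$(\gamma^--\gamma^*)\log T-CR_T\ \le\ J^*-J^{\rm CE}\ \le\ (\gamma^+-\gamma^*)\log T+CR_T .$$
*If the fluid solution $\phi^*$ at $\rho$ is unique, then $\gamma^-=\gamma^+=v(\phi^*)=:\gamma^{\rm CE}$.*

**(c)** *RS is feasible and $J^*-J^{\rm RS}\le CR_T$. If Assumption 3 also holds, then*
$$J^*-J^{\rm RS}\le C.$$

Where BBP's theorem also applies, $\|H\|\le K$, and hence $\gamma^+\le\bar y_2^2K/2$. Part (b) replaces their coefficient by a difference of risks. This difference vanishes when there are no shocks or no ties.

The proof is in Appendix A. We bound every policy using martingale prices driven by that policy's own consumption noise, in the spirit of the dual bounds of Brown, Smith and Sun [2010]. A potential argument gives nearly the same expression for RS. The two expressions differ through the non-quadratic part of $\psi$, whose total effect need not be bounded. Under Assumption 3, its first-order effect is the same in both, and only $\sum_k\beta_k^2$ remains. The stopping arguments follow Jasin and Kumar [2012] and BBP.

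## 4 Drivers of Bounded Loss: Sufficient Conditions

**SC 1.** The contexts split as $\Theta_0\cup\Theta_1$. The set $\Theta_0$ consists of finitely many atoms, each with finitely many actions. For each $\nu\ge0$, almost every $\theta\in\Theta_1$ has a unique optimal action $a^*=a_\theta^*(\nu)$. Moreover, locally uniformly in $\nu$, every control satisfies
$$\mathbb E_\phi\Big[\big(\|\bar y(\theta,a)-\bar y(\theta,a^*)\|+d_\theta(a,a^*)^2\big)\mathbf 1\{\theta\in\Theta_1\}\Big]\le C\Delta_\nu(\phi)^{1/2}.\tag{3}$$

Two standard families satisfy (3), and so do their mixtures.

- *Finite menus with a bounded density.* Suppose that on $\Theta_1$ the two best adjusted rewards are within $s$ of each other with probability at most $Cs$. Then the probability on $\Theta_1$ that $a\ne a^*$ is at most $Cs+\Delta_\nu(\phi)/s$. Optimizing over $s$ gives (3).
- *Strongly concave pricing.* Let $a$ be a vector of purchase probabilities in a compact convex set, and let $\bar r$ be uniformly strongly concave. Generate the purchase from one uniform shock. The integrand in (3) is then at most $C\|a-a^*\|$, while the adjusted reward falls by at least $c\|a-a^*\|^2$.

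**Proposition 1.** *Under Assumption 1 and SC 1, Assumptions 2 and 3.1 hold at Lebesgue-almost every $\rho$. If action sets are finite or consumption is integer-valued, so does Assumption 3.2.*

Under SC 1, separation concerns only the finitely many actions at $\Theta_0$.

**Proposition 2.** *Under Assumption 1 and SC 1, Assumption 3.3 holds at almost every $\rho$ in each of the following cases.*

1. *Consumption at contexts in $\Theta_0$ is deterministic, or $\Theta_0$ is empty.*
2. *$L\le2$, and distinct actions at each $\theta\in\Theta_0$ differ in mean reward or mean consumption.*
3. *At each $\theta\in\Theta_0$, consumption $y$ is replaced by $\bar y+t_{\theta a}(y-\bar y)$, where the vector of factors $t_{\theta a}\in(0,1]$ lies outside a null set.*

Both propositions are proved in Appendix B. Together with Theorem 1, they give the following.

**Corollary 1.** *Suppose Assumption 1 and SC 1 hold, and action sets are finite or consumption is integer-valued. Then RS has bounded loss at almost every capacity where separation holds. In the three cases of Proposition 2, it has bounded loss at almost every capacity.*

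## 5 Corollaries for Subclasses of Problems

### 5.1 Choice-based network revenue management

Take two resources and two equally likely customer classes. A customer of the first class requests one unit of resource 1 at an observed fare, uniform on $[0,1]$. A customer of the second class can be rejected or shown one of two offers.

- The *safe* offer earns 2 and uses one unit of resource 1.
- The *risky* offer earns 3 and uses one unit of resource 2. Depending on the customer's choice, it also uses zero or two units of resource 1, with equal probability.

**Corollary 2.** *For every $\rho\in(\frac12,1)\times(0,\frac12)$, this instance satisfies BBP's assumptions, has a unique fluid solution, and*
$$J^*-J^{\rm CE}=\rho_2\log T+O(1),\qquad J^*-J^{\rm RS}=O(1).$$

*Proof.* The unique fluid solution serves the whole second class, makes the risky offer at rate $\rho_2$, and accepts the highest fares of the first class at rate $x=\rho_1-\frac12$. Thus $\bar J=1+\rho_2+x-x^2$, and both constraints bind. BBP's assumptions hold with $K=2$.

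The prices are $\mu=(1-2x,1)$, and the two offers tie at these prices. Hence $Z=\{0\}\times[-\rho_2,\frac12-\rho_2]$, and $\psi(u)=u_1^2/4$ near zero. The offers stay tied along $V$, and the uniform fare gives Assumption 2.3. So $\rho$ is regular, $R_T$ is bounded, and $H=\operatorname{diag}(2,0)$.

The risk of a $\mu$-optimal control is the variance of its use of resource 1. This variance is $\rho_1(1-\rho_1)$ plus the rate of risky offers. Therefore $\gamma^{\rm CE}-\gamma^*=\rho_2$. ∎

**Connection with earlier analysis.** Jasin and Kumar [2012] proved bounded loss for CE with finitely many classes under non-degeneracy. Bumpensanti and Wang [2020] showed that degeneracy can cost $\Theta(\sqrt T)$. The preprint arXiv:2612.29836 shows that a poor selection among fluid solutions is costly in a degenerate logit model. Kong and Murthy [2026] find a diverging gap between CE and the dynamic program under extreme-value asymptotics. Corollary 2 involves no degeneracy, no selection and no unbounded rewards.

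### 5.2 Dynamic pricing and continuous fares

Corollary 1 covers network pricing with strongly concave revenue and integer consumption. It also covers finite-menu problems with bounded densities in the sense of §4. In both cases $\Theta_0$ is empty, so RS has bounded loss at almost every capacity. Discrete customer classes may be added, subject to separation.

**Connection with earlier analysis.** Wang and Wang [2022] assume a strongly concave revenue with bounded third derivative, and their model has no tied actions. For continuous fares, Bray [2024], Jiang, Ma and Zhang [2022] and Chen and Wang [2025] obtain logarithmic or polylogarithmic regret against relaxed benchmarks. The last two allow degeneracy, which we do not. Linear correction after a single solve is due to Jasin [2014], and Lyu [2026] uses price feedback with gains of order $1/n$ late in the horizon. Both obtain $O(\log T)$ regret. RS adds the scheduling of risk and gains fitted to each scale.

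## 6 Concluding Remarks

At regular capacities, the logarithmic term in the loss of CE comes entirely from the timing of risky actions, and rescheduling them removes it.

Our constants depend on the instance and, unlike BBP's, are not explicit. The analysis does not cover degenerate capacities, or ties that persist only along a curved surface of prices. When Assumption 3 and the Dini condition both fail, we prove only an $o(\log T)$ loss for RS.

## A Proof of Theorem 1

### A.1 Preliminaries

Let $\mathbb E_n$ denote expectation given everything before period $n$. For any policy, let $\phi_n$ be the conditional control it uses in that period. Put
$$\xi_n=P\big(y_n-y(\phi_n)\big),\qquad \Sigma_n=\mathbb E_n\,\xi_n\xi_n^\top .$$
We take $n_0$ large and may assume $T>n_0$. Sums without limits run over $n_0<n\le T$.

Write $\omega_n=\omega(n^{-1/3})$. Let $\pi_n$ be the projection onto the ball of radius $h_n$ in $V$, and define
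$$f_n(u)=\psi(\pi_nu)-\tfrac12(\pi_nu)^\top A_n(\pi_nu).$$
Comparing the least-squares fit $B_k$ with $A$ gives $\|B_k-A\|\le C\omega(2^{-k})$. Hence, for $n>n_0$,
$$\|p-A_nu\|\le C\omega_n\|u\|\quad\big(\|u\|\le h_n,\ p\in\partial\psi(u)\big),\qquad |f_n(u)|\le C\omega_n\|u\|^2 .\tag{4}$$
Also $\|nK_{n-1}-H\|\le Cn^{-1}\big(1+\sum_{m<n}\|A_m-A\|\big)$. It follows that
$$nK_{n-1}\to H,\qquad \sum\frac{\|nK_{n-1}-H\|}{n}\le CR_T .\tag{5}$$
In particular,
$$\Gamma_T:=\sum\tfrac12\operatorname{tr}(K_{n-1}\Sigma^*)=\gamma^*\log T+O(R_T).$$

We repeatedly use one consequence of Azuma's inequality. Suppose a martingale starts at zero and its increment in period $m$ is at most $C/m$. Then its norm with $n$ periods left exceeds $h_n/2$ with probability at most $Ce^{-cn^{1/5}}$.

### A.2 A bound for every policy

Given a feasible policy, let $u_n=\sum_{m>n}K_{m-1}\xi_m$. Let $\sigma$ be the largest $n$ with $n\le n_0$ or $\|u_n\|>h_n$. Azuma's inequality gives $\mathbb E\sigma\le C$, and orthogonality gives $\mathbb E\|u_n\|^2\le C/n$. By (2),
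$$D_n:=\Delta(\phi_n)+u_n^\top z(\phi_n)+\psi(u_n)\ge0 .$$

**Lemma A-1.** *Uniformly over feasible policies,*
$$T\bar J(\rho)-J^\pi\ge\mathbb E\sum_{n>\sigma}\Big[D_n+\tfrac12\operatorname{tr}(K_{n-1}\Sigma_n)-f_n(u_n)\Big]-C .\tag{6}$$
*Moreover, the right side is at least $\gamma^*\log T-CR_T$.*

*Proof.* Let $\bar u_n=u_{\max(n,\sigma)}$ be the stopped martingale. Its norm is at most $2h_{n_0}$, so $\mu+\bar u_0\ge0$. Feasibility gives $X:=\sum_{n=1}^T(y_n-\rho)\le0$, and hence $-\mu^\top X\ge\bar u_0^\top X$. By (1) and the martingale property,
$$T\bar J(\rho)-J^\pi\ge\sum_{n=1}^T\mathbb E\Big[\Delta(\phi_n)+\bar u_n^\top z(\phi_n)+\mathbf 1\{n>\sigma\}\operatorname{tr}(K_{n-1}\Sigma_n)\Big].$$
The terms with $n\le\sigma$ contribute at least $-C$. For $n>\sigma$, the first two summands equal $D_n-f_n(u_n)-\frac12u_n^\top A_nu_n$. Since $\sum_{n<m}A_n=K_{m-1}^{-1}$, orthogonality of the increments gives
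$$\sum_{n=1}^T\mathbb E\,\bar u_n^\top A_n\bar u_n=\mathbb E\sum_{m>\sigma}\operatorname{tr}(K_{m-1}\Sigma_m).$$
This proves (6).

Now fix $n>\sigma$. If $D_n\ge n^{-1/2}$, then $D_n\ge\gamma^*/n$. Otherwise $\Delta(\phi_n)\le Ch_n$. In that case, replace each action $a$ by the nearest $\hat a\in\mathcal A_\theta(\mu)$, and call the resulting control $\hat\phi_n$. Because $Pz(\hat\phi_n)=0$, Assumption 2.3 gives
$$\mathbb E_n\,d_\theta(a,\hat a)^2\le Cn^{-1/5},\qquad\|\Sigma_n-S(\hat\phi_n)\|\le Cn^{-1/10}.\tag{7}$$
We have $v(\hat\phi_n)\ge\gamma^*$. Summing over $n$, and using (4), (5) and $\mathbb E\sigma\le C$, proves the second claim. ∎

### A.3 The risk-scheduling heuristic

In this subsection $u_n$ is the price correction of Algorithm 1, and $\tau$ is the number of periods left when the algorithm stops.

**Lemma A-2.** *RS is feasible, $\mathbb E\tau\le C$, and*
$$T\bar J(\rho)-J^{\rm RS}\le\Gamma_T-\mathbb E\sum_{n>\tau}f_n(u_n)+C\le\gamma^*\log T+CR_T .\tag{8}$$

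*Proof.* **Step 1: stopping.** For $n>\tau$, define
$$q_n=-Pz(\phi_n)-A_nu_n,\qquad x_n=P(y_n-\rho)+A_nu_n=\xi_n-q_n .$$
The updates of the algorithm give
$$u_{n-1}=u_n+K_{n-1}x_n,\tag{9}$$
$$\Lambda_{n-1}(w_{n-1}-w_n)=\lambda_nw_n+(1-\lambda_n)z^\circ-(I-P)(y_n-\rho+\lambda_ns^{w_n}).$$

By (4), $\|K_{n-1}q_n\|\le\|u_n\|/(8n)$. The drift accumulated in $u_n$ is therefore at most $\sum_{m>n}h_m/(8m)\le h_n/2$.

The right side of the second recursion would have conditional mean zero under the tentative action. By Assumption 2.3, its actual conditional mean is $O(n^{-1/5})$. Since $\Lambda_n\ge n^{9/10}$, the total drift of $w$ is at most $C\sum n^{-11/10}\le\delta/4$. Also $\|w_T\|\le2\kappa\|z^\circ\|\le\delta/2$.

Stopping at $n>n_0$ thus requires the martingale part of $u$ to exceed $h_n/2$, or that of $w$ to exceed $\delta/4$. By Azuma's inequality, this has probability at most $Ce^{-cn^{1/5}}$. Hence $\mathbb E\tau\le C$.

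**Step 2: feasibility.** For $n>\tau$, the inventory is at least
$$n\rho-Q_n=(n-\Lambda_n)y(\phi^\circ)+\Lambda_n(\rho+w_n)-K_n^{-1}u_n .$$
Each coordinate is at least $cn^{9/10}-Cn^{3/5}$, which exceeds any one-period consumption. The same identity shows that $\|Q_\tau\|\le C\tau$.

**Step 3: loss.** Since $\mu^\top s^w=0$, (1) gives
$$T\bar J(\rho)-J^{\rm RS}=\mathbb E\Big[\sum_{n>\tau}\Delta(\phi_n)-\mu^\top Q_\tau+\tau\bar J(\rho)\Big]\le\mathbb E\sum_{n>\tau}\Delta(\phi_n)+C.$$
The control $\phi_n$ is $(\mu+u_n)$-optimal, so $\Delta(\phi_n)=-\psi(u_n)-u_n^\top z(\phi_n)$. By (9), the potential $U_n=\frac12u_n^\top K_n^{-1}u_n$ satisfies
$$U_{n-1}-U_n=u_n^\top(y_n-\rho)+\tfrac12u_n^\top A_nu_n+\tfrac12x_n^\top K_{n-1}x_n .$$
As $U_T=0\le U_\tau$, telescoping yields
$$\mathbb E\sum_{n>\tau}\Delta(\phi_n)\le\mathbb E\sum_{n>\tau}\Big[\tfrac12x_n^\top K_{n-1}x_n-f_n(u_n)\Big].$$

Let $\xi_n^*=P\big(y(\theta_n,a^\circ_{\theta_n},\epsilon_n)-\rho\big)$. This vector has mean zero and covariance $\Sigma^*$. By Assumption 2.3,
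$$\mathbb E_n\|x_n-\xi^*_n\|^2+\mathbb E_n\|\xi_n-\xi^*_n\|^2\le C(\lambda_n+h_n).\tag{10}$$
Since $\sum(\lambda_n+h_n)^{1/2}/n\le C$, the first inequality in (8) follows.

Finally, let $\ell_n$ be the $L^2$ norm of $u_n\mathbf 1\{n>\tau\}$. By (9),
$$\ell_n\le Cn^{-1/2}+\sum_{m>n}\frac{\ell_m}{8m}.$$
Downward induction gives $\ell_n\le2Cn^{-1/2}$. Together with (4), this proves the second inequality. ∎

### A.4 The CE heuristic

**Lemma A-3.** *For small $m\in\mathbb R^L$,*
$$\big|\bar J(\rho+m)-\bar J(\rho)-\mu^\top m+\tfrac12m^\top Hm\big|\le C\,\omega(2\|H\|\|m\|)\,\|m\|^2 .$$

*Proof.* For the upper bound on $\bar J(\rho+m)$, use the feasible dual price $\mu-Hm$.

For the lower bound, let $\nu$ be dual optimal at $\rho+m$. Let $e_V$ and $e_W$ be the unit vectors along the components of $\nu-\mu$ in $V$ and $W$, taken to be zero if the component vanishes. Put
$$t=2\|H\|\|m\|\,\omega(2\|H\|\|m\|)\le\|m\|,\qquad u=-H(m-te_V),\qquad w=-\delta e_W .$$
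Move each action of $\phi^w$ to the nearest action in $\mathcal A_\theta(\mu+u)$, and call the resulting control $\phi$. Let $x=m-z(\phi)-s^w$.

By Assumption 2.2, $\|Px-te_V\|\le t$. By Assumption 2.3, $e_W^\top x\ge\delta-\|m\|-C\|u\|^{1/2}\ge0$ when $e_W\ne0$. Hence $(\nu-\mu)^\top x\ge0$. Using $\nu^\top s^w\ge0$ and (1),
$$\bar J(\rho+m)\ge r(\phi)+\nu^\top x\ge\bar J(\rho)+\mu^\top m-\Delta(\phi).$$
Finally, $\Delta(\phi)=-u^\top z(\phi)-\psi(u)$. By Assumption 2.2, this equals $\frac12m^\top Hm$ up to the stated error. ∎

**Lemma A-4.** $\gamma^-\log T-CR_T\le T\bar J(\rho)-J^{\rm CE}\le\gamma^+\log T+CR_T$.

*Proof.* Let $M_n=-\sum_{m>n}(y_m-y(\phi_m))/(m-1)$. Let $\tau'$ be the largest $n$ with $n\le n_0$ or $\|M_n\|>h_n$. Then $\mathbb E\tau'\le C$.

**Step 1: inventory.** We claim that for $n>\tau'$,
$$I_n/n=\rho+M_n+s_n,\qquad s_n\ge0,\quad\mu^\top s_n=0.$$
This holds at $n=T$. If it holds at $n$, then no action is blocked in that period. It passes to $n-1$ provided every priced constraint binds.

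Suppose a priced resource $l$ were slack. Its multiplier at $I_n/n$ would be zero. Writing $\mathbf e_l$ for the $l$th coordinate vector, we would get
$$\bar J(\rho+M_n+h_n\mathbf e_l)\le\bar J(I_n/n)\le\bar J(\rho)+\mu^\top M_n.$$
This contradicts Lemma A-3, because $\mu_lh_n>Ch_n^2$. The claim follows.

**Step 2: risk.** By Step 1, (1) and Lemma A-3, $\Delta(\phi_n)\le Ch_n^2$. Define $\hat\phi_n$ as in Lemma A-1. Assumption 2.3 shows that $\|\Sigma_n-S(\hat\phi_n)\|$ and the priced coordinates of $z(\hat\phi_n)$ are $O(n^{-1/5})$.

Let $x\in W$ be $z(\hat\phi_n)$ with its unpriced coordinates set to zero. If $x=0$, then $\hat\phi_n\in\mathcal S$. Otherwise, mixing $\hat\phi_n$ with $\phi^{-\delta x/\|x\|}$ in the proportion $\delta:\|x\|$ gives a member of $\mathcal S$. In both cases,
$$\gamma^--Cn^{-1/5}\le\tfrac12\operatorname{tr}(H\Sigma_n)\le\gamma^++Cn^{-1/5}.\tag{11}$$

**Step 3: loss.** The lower bound follows from (6) on dropping $D_n$ and using (4), (5) and (11).

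For the upper bound, $r(\phi_n)\ge\bar J(\rho+M_n)$ when $n>\tau'$. Let $\bar M$ be the stopped martingale, which is bounded and has mean zero. By Lemma A-3, $T\bar J(\rho)-J^{\rm CE}$ is at most
$$\sum_{n=1}^T\tfrac12\mathbb E\,\bar M_n^\top H\bar M_n+CR_T=\mathbb E\sum_{m>\tau'}\frac{\operatorname{tr}(H\Sigma_m)}{2(m-1)}+CR_T .$$
Now apply (11). ∎

### A.5 A perturbation estimate

Fix $\eta\in(0,1]$ and define
$$G_n(x)=\sup\big\{\|p-A_nu\|-\eta\|u-\pi_nx\|:\ \|u\|\le h_n,\ p\in\partial\psi(u)\big\}\ge0 .$$
Integrating along the segment from $\pi_nx$ to $\pi_nu$ gives
$$|f_n(u)-f_n(x)|\le2\eta\|u-x\|^2+G_n(x)^2/\eta .\tag{12}$$

A *reference sequence* $(\xi_n^*)$ is a sequence of martingale differences in $V$, bounded by a fixed constant, with conditional covariance $\Sigma^*$. Put $u_n^*=\sum_{m>n}K_{m-1}\xi_m^*$. Let $N_n$ be a centered Gaussian vector with the covariance of $u_n^*$. Then $F_T=\sum\mathbb Ef_n(N_n)$ does not depend on the reference sequence.

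**Lemma A-5.** *Under Assumptions 3.1 and 3.2, every reference sequence satisfies*
$$\Big|\sum\mathbb Ef_n(u_n^*)-F_T\Big|\le C,\qquad\sum\mathbb EG_n(u_n^*)^2\le C_\eta .$$

*Proof.* **Step 1: Gaussian replacement.** Mollifying an $\ell$-Lipschitz function at scale $s$ changes it by at most $C\ell s$ and makes its third derivatives at most $C\ell/s^2$. Use Lindeberg's method, replacing the increments of $u_n^*$ by independent Gaussians, latest first. The conditional first and second moments agree, so the expectation changes by at most
$$C\ell\Big(s+s^{-2}\sum_{m>n}m^{-3}\Big).$$
For $s=n^{-2/3}$ this is $O(\ell n^{-2/3})$. Both $f_n$ and $G_n^2$ are $Ch_n$-Lipschitz, and $\sum n^{-16/15}<\infty$. This proves the first claim and reduces the second to bounding $\sum\mathbb EG_n(N_n)^2$.

**Step 2: a maximal inequality.** We may discard finitely many $n$ and assume that $C\omega_n\le\eta/2$ in (4). Then only points with $\|u\|\le2\|x\|$ matter in the definition of $G_n(x)$, and $G_n(x)\le\|x\|$. The terms with $n>T/2$ therefore sum to $O(1)$.

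Let $q(u')=\nabla\psi(u')-A_nu'$, which is defined almost everywhere. For $p\in\partial\psi(u)$ and $\|u'-u\|\le s$, monotonicity of $\partial\psi$ gives
$$(p-A_nu)^\top(u'-u)\le s\big(\|q(u')\|+Cs\big).$$
Averaging the positive part over the ball $B(u,s)$ yields
$$\|p-A_nu\|\le C\operatorname*{avg}_{B(u,s)}\|q\|+Cs .$$

Suppose $\|x\|\le R\le h_n$, $\|u\|\le2R$ and $u\neq x$. Choose $s=c\eta\|u-x\|$ with $c$ small. Then $Cs\le\eta\|u-x\|$ and $B(u,s)\subset B(x,2\|u-x\|)\cap B(0,4R)$. The case $u=x$ is covered, for almost every $x$, by Lebesgue differentiation.

Thus, almost everywhere on $B(0,R)$, the function $G_n$ is at most $C_\eta$ times the Hardy–Littlewood maximal function of $\|q\|\mathbf 1_{B(0,4R)}$. The $L^2$ maximal theorem gives
$$\int_{B(0,R)}G_n^2\le C_\eta\int_{B(0,4R)}\|q\|^2 .\tag{13}$$

**Step 3: summing over scales.** Comparing consecutive fits on the smaller ball gives $\|B_i-B_{i+1}\|\le C\beta_i$. Let $4^k\le n<4^{k+1}$ and $R=2^{j-k}\le h_n$ with $j\ge0$. Then
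$$\operatorname*{avg}_{B(0,4R)}\|q\|^2\le CR^2(j+3)\sum_{i=k-j-2}^k\beta_i^2 .$$

Let $d=\dim V$. For $n\le T/2$, Assumption 3.2 places the eigenvalues of the covariance of $N_n$ between $c/n$ and $C/n$. Its density is therefore at most $C2^{kd}e^{-c4^k\|x\|^2}$. Applying (13) on dyadic shells gives
$$\mathbb EG_n(N_n)^2\le C_\eta4^{-k}\sum_{j\ge0}e^{-c4^j}2^{j(d+2)}(j+3)\sum_{i=(k-j-2)^+}^k\beta_i^2+Ce^{-cn^{1/5}} .$$
There are $3\cdot4^k$ values of $n$ for each $k$. The total is thus at most $C_\eta(1+\sum_i\beta_i^2)$. ∎

### A.6 Putting everything together

Lemmas A-1 and A-2 give part (a) and the first claim of part (c). Lemma A-4 then gives the inequalities in part (b).

By Assumption 2.1, some member of $\mathcal S$ leaves strict slack in every unpriced resource. It solves the fluid problem, and so does its mixture with a small weight on any other member of $\mathcal S$. Uniqueness therefore forces $\mathcal S=\{\phi^*\}$. This completes part (b).

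It remains to prove bounded loss under Assumption 3.

**Part 1: an arbitrary policy.** Use the notation of §A.2. Define $\tilde a=\hat a$ if $S(\theta,\hat a)=S(\theta,a^\circ_\theta)$, and $\tilde a=a^\circ_\theta$ otherwise. Then
$$\xi_n^*=P\big(y(\theta_n,\tilde a,\epsilon_n)-\rho\big)$$
is a reference sequence. Let $\chi_n$ be the conditional probability that $\tilde a\ne\hat a$.

Suppose $n>\sigma$ and $D_n<n^{-1/2}$. By (7), $\mathbb E_n\|\xi_n-\xi^*_n\|^2\le C(\chi_n+n^{-1/5})$. By separation and (5), for large $n$,
$$\tfrac12\operatorname{tr}\big(K_{n-1}(S(\hat\phi_n)-\Sigma^*)\big)\ge \frac{b\chi_n}{2n}.$$
Combining these bounds with (7),
$$D_n+\tfrac12\operatorname{tr}\big(K_{n-1}(\Sigma_n-\Sigma^*)\big)\ge\frac cn\,\mathbb E_n\|\xi_n-\xi_n^*\|^2-Cn^{-11/10}.$$
This inequality also holds when $D_n\ge n^{-1/2}$, since the other terms are $O(1/n)$. Enlarging $C$ covers the finitely many small $n$.

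Let $e_n=(u_n-u_n^*)\mathbf 1\{n>\sigma\}$. Orthogonality of the stopped increments gives
$$\sum\mathbb E\|e_n\|^2\le C\,\mathbb E\sum_{n>\sigma}\frac{\|\xi_n-\xi^*_n\|^2}{n}.$$
Insert these bounds in (6), and use (12), Lemma A-5 and $\mathbb E\sigma\le C$. We obtain
$$T\bar J(\rho)-J^\pi\ge\Gamma_T-F_T+(c-2\eta)\sum\mathbb E\|e_n\|^2-C_\eta ,$$
where $c$ does not depend on $\eta$. Choosing $\eta\le c/2$ yields
$$T\bar J(\rho)-J^*\ge\Gamma_T-F_T-C .\tag{14}$$

**Part 2: RS.** Use the notation and the reference sequence of §A.3, and let $e_n=(u_n-u_n^*)\mathbf 1\{n>\tau\}$. For $n>\tau$, the definition of $G_n$ gives
$$\|q_n\|\le\eta\|e_n\|+G_n(u_n^*).$$
By (9),
$$\|e_n\|\le\Big\|\sum_{m>\max(n,\tau)}K_{m-1}(\xi_m-\xi_m^*)\Big\|+C\sum_{m>\max(n,\tau)}\frac{\|q_m\|}{m}.$$
Bound the first term by orthogonality and (10). Bound the second by the dual Hardy inequality, $\sum_n(\sum_{m\ge n}t_m/m)^2\le4\sum_mt_m^2$. This gives
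$$\sum\mathbb E\|e_n\|^2\le C+C\eta^2\sum\mathbb E\|e_n\|^2+C\sum\mathbb EG_n(u_n^*)^2,$$
with $C$ independent of $\eta$. For small $\eta$, Lemma A-5 shows that the left side is bounded. Then (8), (12) and Lemma A-5 give
$$T\bar J(\rho)-J^{\rm RS}\le\Gamma_T-F_T+C .$$
Subtracting (14) completes the proof. ∎

## B Additional Proofs

### B.1 Proof of Proposition 1

**Step 1: Lipschitz consumption.** Let $Y(\nu)=\mathbb E[\bar y(\theta,a_\theta^*(\nu))\mathbf 1\{\theta\in\Theta_1\}]$. Take a control $\phi$ that is $\nu$-optimal on $\Theta_0$ and $\nu'$-optimal on $\Theta_1$. Then
$$\Delta_\nu(\phi)\le\|\nu-\nu'\|\,\|Y(\nu)-Y(\nu')\|.$$
By (3), $Y$ is locally Lipschitz, and
$$\mathbb E\big[d_\theta(a_\theta^*(\nu),a_\theta^*(\nu'))^2\mathbf 1\{\theta\in\Theta_1\}\big]\le C\|\nu-\nu'\|.\tag{15}$$

**Step 2: regularity.** Partition $\mathbb R^L_+$ into finitely many cells according to the zero coordinates of $\nu$ and the sets $\mathcal A_\theta(\nu)$, $\theta\in\Theta_0$. For a cell $\Omega$, define the polyhedron
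$$\mathcal K=\sum_{\theta\in\Theta_0}\mathbb P(\theta)\operatorname{conv}\{\bar y(\theta,a):a\in\mathcal A_\theta(\nu)\}+\operatorname{cone}\{\mathbf e_l:\nu_l=0\},\qquad\nu\in\Omega.$$
Let $W$ be the direction space of its affine hull, and let $V=W^\perp$. The cell is open in a translate of $V$. By the first-order conditions, $\nu\in\Omega$ is dual optimal at $\rho$ exactly when $\rho\in Y(\nu)+\mathcal K$. In that case $Z=Y(\nu)+\mathcal K-\rho$.

The map $(\nu,x)\mapsto Y(\nu)+x$ is locally Lipschitz on the $L$-dimensional set $\Omega\times\mathcal K$. It sends null sets to null sets. By the area formula, it also sends its critical points to a null set. Put $F=-PY$ on $\Omega$. Up to sign, the Jacobian of the map is $\det DF(\nu)$.

Outside a null set of capacities, we may therefore assume three things:

- $\rho-Y(\mu)$ lies in the relative interior of $\mathcal K$;
- $A=DF(\mu)$ exists and is nonsingular;
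- $\mu$ avoids any prescribed null subset of $\Omega$.

The first gives Assumption 2.1, with the subspace $W$ just defined. The map $F$ is the gradient of a convex function on $\Omega$, and $\nabla\psi(u)=F(\mu+u)-F(\mu)$ near zero. The second therefore gives Assumption 2.2.

On $\Theta_1$, Assumption 2.3 follows from (3) and (15). On $\Theta_0$ it holds because the optimal sets are locally constant along $V$, and the finitely many other actions have positive gaps.

**Step 3: square summability.** This is the $L^2$ case of the affine approximation estimate of Dorronsoro [1985], and we include the argument. Identify $\Omega$ with an open subset of $V$. Locally, we may extend $F$ to a compactly supported Lipschitz map on $V$. Let $\tilde B_k$ be $DF$ convolved with a smooth, compactly supported mollifier at scale $s=2^{-k}$.

For $\|u\|\le s$, the map taking $F$ to $F(\cdot+u)-F-\tilde B_ku$ has a Fourier multiplier bounded by $C\min(s^2\|\zeta\|^2,1)$ at frequency $\zeta$. Moreover,
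$$\sum_k4^k\min(16^{-k}\|\zeta\|^4,1)\le C\|\zeta\|^2.$$
Plancherel's theorem then gives
$$\int\sum_k4^k\operatorname*{avg}_{\|u\|\le2^{-k}}\|F(\nu+u)-F(\nu)-\tilde B_k(\nu)u\|^2\,d\nu\le C\|DF\|_{L^2}^2<\infty .$$
For large $k$, $\tilde B_k(\nu)$ is an average of Hessians and so is symmetric. The $k$th summand then dominates $\beta_k^2$. Hence Assumption 3.1 holds for almost every $\mu\in\Omega$.

**Step 4: nonsingular noise.** Fix one of the finitely many selections of optimal actions on $\Theta_0$. Let $X(\nu)=Py(\theta,a,\epsilon)$ under the resulting $\nu$-optimal control. With finite action sets, or with integer consumption and (15),
$$\mathbb P\big(X(\nu')\ne X(\nu)\big)\to0\quad\text{as }\nu'\to\nu\text{ in }\Omega.$$

Let $\mathcal L(\nu)$ be the smallest affine space that contains $X(\nu)$ almost surely, and let $j$ be its dimension. With positive probability, $j+1$ independent copies of $X(\nu)$ affinely span $\mathcal L(\nu)$. For $\nu'$ near $\nu$, with positive probability they do so and are also unchanged. Hence $\mathcal L(\nu')\supseteq\mathcal L(\nu)$, with equality if the dimensions agree.

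Almost every $\nu$ is a density point of the set where the dimension is $j$. For nearby $\nu'$ in that set, $F(\nu')-F(\nu)=\mathbb EX(\nu)-\mathbb EX(\nu')$ is parallel to $\mathcal L(\nu)$. So is the range of $DF(\nu)$. Where $DF(\nu)$ is nonsingular, we must have $j=\dim V$, and the covariance of $X(\nu)$ is positive definite. This holds for each selection, including $a^\circ$. ∎

### B.2 Proof of Proposition 2

Let $\rho$ be regular. Tied actions $a,a'$ at $\theta\in\Theta_0$ have the same value of $P\bar y$. Hence
$$S(\theta,a)-S(\theta,a')=P\big(\operatorname{Cov}_\epsilon y(\theta,a,\epsilon)-\operatorname{Cov}_\epsilon y(\theta,a',\epsilon)\big)P .$$
There are finitely many such pairs, so it suffices to show that equal risk implies equal $S$.

In case 1 the covariances vanish.

In case 2 the implication is immediate if $\dim V\le1$. Otherwise $W=\{0\}$. Tied actions then have equal mean consumption and equal mean reward, so they coincide.

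In case 3, changing the factors does not change $\mu$, $H$ or the optimal sets. The risk difference has the form $t_{\theta a}^2c_a-t_{\theta a'}^2c_{a'}$, with $c_a,c_{a'}\ge0$. If both coefficients vanish, both projected covariances vanish. Otherwise the difference is zero only on a null set of factors. Fubini's theorem completes the proof. ∎
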